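# WHAT A LOSS CURVE DOES DETERMINE: SEPARATED RELU NETWORKS AND A SAMPLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two shallow ReLU networks can represent different functions and still train with identical predictions, loss, tangent kernel, norms and Hessian spectrum. We prove a limit on this ambiguity. Suppose the activation patterns satisfy a combinatorial separation condition, the known inputs and the parameters are generic, and the known labels are distinct or all zero. Then the gradient-flow loss alone, on an arbitrarily short interval, determines every weight up to a permutation and, for zero labels, a global sign. The comparison covers all networks of no larger width with no sample on an activation boundary. For $p$ parameters, the first $p+1$ Taylor coefficients of the loss suffice, and the first $p-1$ do not. For one input and positive slopes, the separation condition is also necessary. For Gaussian inputs in $\mathbb R^{d+1}$ and $m$ Gaussian neurons without hidden biases, there is a threshold at $\Theta(dm^{2/d})$ samples. Well below it, all the diagnostics together fail on an initial interval with high probability. Well above it, the loss alone succeeds. All results concern exact observations.

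## 1 INTRODUCTION

The *empirical training record* of a run consists of six time series: training predictions, loss, empirical neural tangent kernel (NTK), parameter norm, gradient norm and Hessian spectrum. Anonymous (2026) shows that this record need not determine a ReLU network's function, or the order in which its breakpoints cross. Those constructions mix neurons that are active on the same samples. Their frequency under random initialization is left open.

How far can such constructions be extended? One might expect ambiguity to become unavoidable once five of the six series are discarded. The loss is a single decreasing curve, and it does not even show the individual residuals. We find that it can nevertheless determine the whole network.

Main results. **All weights from one scalar curve.** For generic inputs, distinct or zero labels, and almost every shallow network with separated activation patterns, $p+1$ Taylor coefficients of the loss determine all $p$ parameters up to the evident symmetries (Theorem 3.1). The first $p+1$ losses of gradient descent also suffice, for small steps and competitors in a compact set away from activation boundaries.

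Two cases show where the ambiguity ends.

1. With one input and positive slopes, we give a necessary and sufficient condition for the initial loss curve to determine a generic network (Corollary 4.1).
2. For Gaussian inputs and weights without hidden biases, the sample size needed by the full initial record and the sample size needed by the loss alone agree up to an absolute constant. Both are $\Theta(dm^{2/d})$, uniformly in $d$ and $m$ (Theorem 4.2).

The proof freezes the activation patterns and runs training backward. Almost every solution blows up in finite time, with one neuron dominating. Near this singularity the loss is a series in irrational powers of time. The exponents and coefficients reveal the patterns and the weights.

Relation to prior work. The closest positive result is due to Yang (2026). For quadratic networks with Gaussian population loss and a rationally independent teacher spectrum, the loss curve determines the initial predictor matrix up to sign conjugation. That proof expands an explicit Riccati solution and separates terms by their rationally independent rates. We also separate terms this way. Here the network is ReLU, the sample is finite, the patterns are unknown, and no explicit solution is used. We recover individual weights, and our nearly minimal observation count gives global uniqueness, whereas the minimal counts of Yang are local.

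Guo et al. (2026) identify shallow ReLU networks in general position from the function and NTK on the whole input space. The theorems of Takens (1981) and Aeyels (1981) concern generic observables, so they do not apply to the loss that generates the flow. Sontag (2002) bounds the number of experiments needed to distinguish parameters that are distinguishable at all. Our negative statements use the mixing symmetry of Anonymous (2026, Lemma N.1); see also Zhao et al. (2023).

Fefferman (1994) recovers tanh networks from singularities in the input variable; we use a singularity in training time. Expansions at such singularities are classical (Goriely, 2001). Our growth estimate adapts the normalized-margin argument of Lyu and Li (2020), and Kumar and Haupt (2024) study blow-up of ascent on homogeneous functions. We exclude strict saddles as in Lee et al. (2016).

## 2 MODEL, RECORDS, AND PATTERNS

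Let $d\ge1$ and $D=d+1$. A network of width $m$ has hidden parameters $z=(a_j,v_j)_{j=1}^m$, with $a_j\in\mathbb R$ and $v_j\in\mathbb R^D$, and output bias $c$. Write $\theta=(z,c)\in\mathbb R^p$, where $p=m(D+1)+1$, and

$$f_\theta(x)=c+\sum_{j=1}^m a_j\,\mathrm{ReLU}(v_j\cdot x),\qquad L(\theta)=\frac12\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$

In the *affine model*, $x_i\in\mathbb R^d\times\{1\}$, so the last coordinate of $v_j$ is a hidden bias. In the *homogeneous model*, $x_i\in\mathbb R^D$. Gradient flow (GF) is $\dot\theta=-\nabla L$, and gradient descent (GD) is $\theta\mapsto\theta-\eta\nabla L(\theta)$. Runs that we compare share the same data.

A parameter is *regular* if every $v_j\cdot x_i$ is nonzero. The *pattern* of neuron $j$ is $\sigma_j=\{i:v_j\cdot x_i>0\}$. Let $X_\sigma$ be the $n\times D$ matrix with row $x_i^\top$ for $i\in\sigma$ and zero rows elsewhere, and put $C_\sigma=X_\sigma^\top X_\sigma$. Near a regular parameter,

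$$L=\tfrac12|F(z)+c\mathbf 1-y|^2,\qquad F(z)=\sum_j a_jX_{\sigma_j}v_j. \tag{1}$$

The *polynomial flow* is the gradient flow of (1) on all of $\mathbb R^p$, with the list of patterns frozen. It agrees with GF for a short time. The $k$th time derivative of the loss at time zero is a polynomial $L^{(k)}(\theta)$ for each list.

Four isometries preserve (1), and hence the loss along the polynomial flow:

- **(S1)** negating one neuron $(a_j,v_j)$;
- **(S2)** negating all $a_j$ and $c$, together with the labels;
- **(S3)** mixing two neurons with the same pattern by a $2\times2$ rotation;
- **(S4)** translating $v_j$ by a vector in $\ker X_{\sigma_j}$.

The map (S3) is orthogonal and preserves each prediction, so it preserves the entire record.

A list of patterns is *proper* if they are distinct and each has at least $D$ elements. It is *separated* if, for every inclusion-maximal pattern $\sigma$ in the list, the *traces* $\sigma_1\cap\sigma,\dots,\sigma_m\cap\sigma$ form a proper list. Separated lists are proper.

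A regular parameter is *admissible* if its list is separated and either $y=0$ or $y$ is nonconstant on every maximal pattern. Distinct labels always meet the label condition. Two parameters are *equivalent* if they differ by a permutation of neurons and, when $y=0$, possibly by (S2).

## 3 SEPARATED CASE

**Theorem 3.1.** *Fix the labels and either model. For almost every $(x_1,\dots,x_n)$, every $m\ge2$, and almost every admissible $\theta$ of width $m$, the following hold.*

1. *Let $\theta'$ be any regular parameter of width at most $m$. If $L^{(k)}(\theta')=L^{(k)}(\theta)$ for $0\le k\le p$, then $\theta'$ is equivalent to $\theta$. In particular, this holds if the two GF losses agree on some interval $[0,\epsilon)$.*
2. *For every compact set $\mathcal K$ of regular width-$m$ parameters, there is $\eta_0>0$ with the following property. If $0<\eta<\eta_0$ and $\theta'\in\mathcal K$ has the same GD losses as $\theta$ at steps $0,\dots,p$, then $\theta'$ is equivalent to $\theta$.*

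**Remark 3.2.** *The count is optimal to within one. The map $(L^{(0)},\dots,L^{(p-2)})$ has locally constant rank below $p$ almost everywhere, so its fibers there have positive dimension.*

We first state two lemmas, proved in Appendices B and C. Throughout, the inputs satisfy conditions (G1)–(G4) of Lemma A.1, which hold almost everywhere.

### 3.1 The backward singularity

For $|\sigma|\ge D$, let $\lambda_1>\dots>\lambda_D>0$ be the eigenvalues of $C_\sigma$. Fix unit eigenvectors $e_k$ and put $\rho=(2\lambda_1)^{-1/2}$.

**Lemma 3.3 (One dominant neuron).** *Fix a proper list. For almost every initial point, the polynomial flow blows up at a finite time $t_0<0$. Put*

$$s=t-t_0,\qquad \phi=\sqrt s\,z,\qquad g=s(c\mathbf 1-y).$$

*After renumbering and applying (S1) and (S2) as needed, $(\phi,g)=(\phi_*,0)+O(s^\epsilon)$ as $s\downarrow0$, for some $\epsilon>0$. The pattern $\sigma=\sigma_1$ is maximal, the first neuron of $\phi_*$ is $\rho(1,e_1)$, and its other neurons vanish.*

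Set $P(\phi)=\frac12|F(\phi)|^2$ and $\Gamma=\frac12I-\nabla^2P(\phi_*)$. For $j\ge2$, write $\tau_j=\sigma_j\cap\sigma$ and

$$C_{\tau_j}e_1=\lambda_1\mu_jh_j,\qquad |h_j|=1,\quad \mu_j\ge0 .$$

To second order at $\phi_*$, the function $P$ agrees with

$$\tfrac12a_1^2\,v_1\cdot C_\sigma v_1+\tfrac12\sum_{j\ge2}\mu_ja_j\,h_j\cdot v_j .$$

Hence $\Gamma$ has the following orthogonal eigenvectors.

| Neuron | Eigenvector | Eigenvalue | Amplitude |
|---|---|---|---|
| $1$ | $(1,e_1)$ | $-1$ | none |
| $1$ | $u_\beta=(1,-e_1)$ | $1$ | $\beta$ |
| $1$ | $u_k=(0,e_k)$, $k\ge2$ | $\alpha_k=(1-\lambda_k/\lambda_1)/2$ | $\xi_k$ |
| $j\ge2$ | $u_j^\pm=(1,\pm h_j)$ | $\gamma_j^\pm=(1\mp\mu_j)/2$ | $\zeta_j^\pm$ |
| $j\ge2$ | $(0,w)$, $w\perp h_j$ | $1/2$ | $\omega_j\in h_j^\perp$ |

Since $\sigma$ is maximal, (G3) gives $\mu_j<1$. Let $\mathcal S$ be the set of finite sums of positive eigenvalues, with repetition, including $0$. Put $\ell=\log s$ and $\mathcal L=s^2L$.

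We expand functions as $Q=\sum_{\nu\in\mathcal S}Q_\nu(\ell)s^\nu$ with polynomial coefficients $Q_\nu$. Such an expansion is unique because $\mathcal S$ is locally finite. The *amplitude* of an eigenvector with eigenvalue $\gamma$ is its coefficient in $\phi_\gamma(0)$.

**Lemma 3.4 (Loss coefficients).** *In Lemma 3.3, the functions $\phi,g,\mathcal L$ have such expansions. We have $\mathcal L_0=1/(8\lambda_1)$ and, for a constant $c_0$,*

$$g_1(\ell)=c_0\mathbf 1-y-\ell\rho^2(\mathbf 1\cdot X_\sigma e_1)\mathbf 1 .$$

*Given the data and list, the amplitudes and $c_0$ determine the solution as a function of $s$. All amplitudes are nonzero for almost every initial point.*

*If $m\ge2$ and the traces form a proper list, then for $j,k\ge2$,*

$$\mathcal L_{2\gamma_j^+}\doteq(\zeta_j^+)^2, \tag{2}$$

$$\mathcal L_{\gamma_j^\pm+\alpha_k+1/2}\doteq\xi_k\,\zeta_j^\pm\;e_k\cdot C_{\tau_j}\omega_j, \tag{3}$$

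$$\mathcal L_{4\gamma_j^+}\doteq(\zeta_j^+)^4\Big(B_j+\sum_{i\in\sigma_j\setminus\sigma}(x_i\cdot h_j)^2\Big), \tag{4}$$

$$\mathcal L_1\doteq X_\sigma e_1\cdot g_1(\ell)+A_1,\qquad \mathcal L_{1+\alpha_k}\doteq\xi_k\,X_\sigma e_k\cdot g_1(\ell)+A_k, \tag{5}$$

$$\mathcal L_{1+2\alpha_2}\doteq\beta\,\xi_2^2+A(\ell). \tag{6}$$

*Here $\doteq$ omits a nonzero factor. These factors and the $B_j$ depend only on the inputs, $\sigma$ and the traces. The terms $A_1,\dots,A_D$ do not depend on $\ell,c_0,y$ or $\beta$, and $A(\ell)$ does not depend on $\beta$.*

### 3.2 Proof of Theorem 3.1

Let $Z$ be the null set of width-$m$ parameters with proper lists for which Lemma 3.3 fails or an amplitude vanishes.

*Step 1: two nonexceptional runs.* Let $\theta\notin Z$ be admissible, and let $\theta'\notin Z$ have width $m$ and a proper list. Suppose their losses agree near time zero. We show that they are equivalent.

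By analyticity, the losses of the two polynomial flows agree wherever both exist. They therefore blow up at the same time and have the same expansion. The coefficient $\mathcal L_0$ and (G2) show that their dominant patterns are the same set $\sigma$. Normalize both runs as in Lemma 3.3. Their labels become $\varepsilon y$ and $\varepsilon'y$ for signs $\varepsilon,\varepsilon'$.

Separation and $m\ge2$ give $|\sigma|>D$, so (G4) applies. By (2), each exponent $1-\mu_j$ of the first run occurs in the loss. It is thus a sum of eigenvalues of the second run. By (G4), $\tau_j$ is a trace of the second run. There are $m-1$ distinct sets $\tau_j$, so after renumbering the runs have the same traces. Formulas (2)–(6) now apply to both, with the same factors.

We match the remaining quantities in order.

- The coefficient of $\ell$ in (5) determines each $\xi_k$, by (G1).
- Formula (2) determines $\zeta_j^+$ up to sign. Apply (S1) to make the signs agree.
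- Formula (3) with the plus sign determines $e_k\cdot C_{\tau_j}\omega_j$ for $k\ge2$. For $k=1$ this number is zero, since $\omega_j\perp h_j$. As $C_{\tau_j}$ is invertible, $\omega_j$ is determined. Since $\omega_j\ne0$, the minus sign then determines $\zeta_j^-$.
- Formula (4) and (G3) determine $\sigma_j\setminus\sigma$. The two lists are therefore equal.
- Formula (5) now gives $(c_0-c_0')X_\sigma^\top\mathbf 1=(\varepsilon-\varepsilon')X_\sigma^\top y$. By (G1) and admissibility, $c_0=c_0'$ and $\varepsilon y=\varepsilon'y$.
- Formula (6) determines $\beta$.

The normalized solutions coincide. Thus $\theta$ and $\theta'$ differ by an equivalence and maps (S1). No net map (S1) can occur, since $v_j$ and $-v_j$ cannot have the same nonempty pattern.

*Step 2: independence of $p$ derivatives.* Put $J=(L^{(0)},\dots,L^{(p-1)})$. We claim that $\det DJ\not\equiv0$ on the region of each admissible list.

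Otherwise, take the least $k<p$ for which the differentials of $L^{(0)},\dots,L^{(k)}$ are everywhere dependent. Choose a small coordinate box whose first coordinates are $L^{(0)},\dots,L^{(k-1)}$. There $L^{(k)}$ is an analytic function of these coordinates, so the loss satisfies an ODE of order $k$. All points in a slice with these coordinates fixed have the same loss near time zero. By Fubini's theorem, some slice has infinitely many points outside $Z$. This contradicts Step 1.

Since $\det DJ$ is a polynomial, $J$ is a local diffeomorphism at almost every admissible point. In particular, the admissible preimage of a null set is null.

*Step 3: arbitrary competitors.* Consider $J$, with the same $p$ components, on all regular parameters of width at most $m$. The images of $Z$ and of the narrower networks are null in $\mathbb R^p$. So are the critical values, by Sard's theorem. These include all values on improper lists of width $m$, because (S3) or (S4) forces $\det DJ\equiv0$ there.

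Cover the noncritical points by the images of countably many analytic local inverses of $J$, each defined on a ball. Each inverse gives an analytic function $\Psi=L^{(p)}\circ J^{-1}$. On the intersection of two balls, the two functions agree either everywhere or only on a null set.

For almost every admissible $\theta$, the point $J(\theta)$ avoids all these null sets. Let $\theta'$ be as in part 1. Then $\theta'$ has width $m$ and a proper list, and both points are noncritical and outside $Z$. Their functions $\Psi$ agree at $J(\theta)$, hence near it. Both losses therefore solve

$$L^{(p)}=\Psi(L,\dots,L^{(p-1)})$$

with the same initial values. Step 1 proves part 1.

*Step 4: gradient descent.* For small $\eta$, no pattern changes within $p$ steps from $\mathcal K\cup\{\theta\}$. Define

$$(\mathcal D_\eta h)(\vartheta)=\frac{h(\vartheta-\eta\nabla L(\vartheta))-h(\vartheta)}{\eta}.$$

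For each list, $\mathcal D_\eta^kL$ is a polynomial in $(\vartheta,\eta)$ that equals $L^{(k)}$ at $\eta=0$. Its value is determined by the GD losses at steps $0,\dots,k$.

If part 2 fails, there are $\eta_i\to0$ and inequivalent competitors $\theta_i'\to\theta'\in\mathcal K$. By part 1, $\theta'$ is equivalent to $\theta$. Applying this equivalence, we may assume $\theta_i'\to\theta$. But the map

$$(\vartheta,\eta)\mapsto(L,\mathcal D_\eta L,\dots,\mathcal D_\eta^{p-1}L,\eta)$$

is injective near $(\theta,0)$, since $DJ(\theta)$ is invertible. Thus $\theta_i'=\theta$ for large $i$, a contradiction. □

## 4 FURTHER EXAMPLES

In this section $m\ge2$, and the labels are fixed and either distinct or all zero. An *initial* loss curve or record means its germ at time zero.

Suppose all $a_j\ne0$ and the $v_j$ are pairwise nonparallel. The kinks of $f_\theta$ then lie exactly on the hyperplanes $v_j^\perp$. If two neurons share a pattern, a small rotation (S3) keeps all patterns and moves two hyperplanes. It gives the same initial record and a function different from $\pm f_\theta$.

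### 4.1 One input and positive slopes

Take the affine model with $d=1$, $v_j=(w_j,b_j)$ and $w_j>0$. This is the architecture of the main theorem of Anonymous (2026). The breakpoints are $-b_j/w_j$.

**Corollary 4.1.** *For almost all inputs and almost every such $\theta$, the initial loss curve determines $\theta$ up to equivalence, among regular parameters of width at most $m$, if and only if both of the following hold:*

1. *a sample lies between every two breakpoints;*
2. *at least two samples lie to the right of all breakpoints.*

*If the first condition fails, even the full initial record does not determine $f_\theta$ up to sign.*

*Proof.* The patterns are nested. The two conditions say that the list is proper, which for nested patterns means separated. Theorem 3.1 gives sufficiency. If the first condition fails, use (S3). If the second fails, small translations (S4) give infinitely many parameters with the same initial loss curve. □

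### 4.2 Gaussian initialization

**Theorem 4.2.** *In the homogeneous model, let $x_i$ and $v_j$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$. Let $(a_1,\dots,a_m,c)$ be independent of them and have a density. Put $n_*=dm^{2/d}$ and let $K>26$. Each statement below holds with probability at least $1-(26/K)^d$.*

1. *If $n\ge Kn_*$, both conclusions of Theorem 3.1 hold for $\theta$.*
2. *If $n\le n_*/K$, some regular width-$m$ network has the same full initial record as $\theta$ and a function different from $\pm f_\theta$.*

*Proof.* If the list is not separated, some pair $j\ne j'$ has one of two properties. Either $|\sigma_j\cap\sigma_{j'}|\le d$, or the inputs indexed by $\sigma_j\triangle\sigma_{j'}$ lie in an open half-space $\{v_k\cdot x<0\}$.

Condition on the angle $\pi\psi$ between $v_j$ and $v_{j'}$. The first event has probability $\Pr[\mathrm{Bin}(n,(1-\psi)/2)\le d]$.

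The symmetric difference has size $q\sim\mathrm{Bin}(n,\psi)$. Given this set, its inputs are independent with a common centrally symmetric density. By Wendel (1962), $q\ge1$ such points lie in some half-space through the origin with probability $\Pr[\mathrm{Bin}(q-1,\frac12)\le d]$. This is at most $\Pr[\mathrm{Bin}(q,\frac12)\le d+1]$, a bound valid also for $q=0$. The second event therefore has probability at most

$$\Pr[\mathrm{Bin}(n,\psi/2)\le d+1]\le2^{d+1}(1-\psi/4)^n\le2^{d+1}e^{-n\psi/4}.$$

The first event obeys the same bound with $1-\psi$, which has the same law as $\psi$.

The angle has density proportional to $\sin^{d-1}$, and $\int_0^\pi\sin^{d-1}\ge2/d$. Hence $\Pr[\psi\le t]\le(\pi t)^d/2$, and integration gives $\mathbb Ee^{-n\psi/4}\le\frac12d!\,(4\pi/n)^d$. A union bound shows that separation fails with probability at most

$$m^2(8\pi d/n)^d\le(8\pi/K)^d .$$

This proves part 1.

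For part 2, first let $n>d$. There are at most $Q=2(en/d)^d$ possible patterns (Cover, 1965). Given the inputs, the $m$ patterns are independent and identically distributed. The uniform law maximizes the probability that they are distinct, by Maclaurin's inequality. That probability is thus at most

$$\exp\Big(-\tbinom m2/Q\Big)\le\frac{4Q}{m^2}\le8(e/K)^d\le(26/K)^d .$$

A repeated pattern allows (S3).

If $n\le d$, reflect every $v_j$ in a hyperplane through the origin that contains all inputs. This orthogonal map preserves each prediction and hence the record. Almost surely it changes the set of kink hyperplanes. □

## 5 FURTHER REMARKS

**Scales and histories.** The function $f_\theta$ on the whole input space does not determine the scaling $(a_j,v_j)\mapsto(a_j/t,tv_j)$ with $t>0$. Under Theorem 3.1, the loss does. In one dimension, the $p+1$ losses in part 2 therefore determine the entire later GD breakpoint history, under any fixed convention at activation boundaries.

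**The width bound.** The comparison must be restricted in width. Replacing a neuron by two copies scaled by $1/\sqrt2$ changes neither the function nor the loss curve.

## 6 DISCUSSION

For generic admissible networks, no construction of the same width can hide a different network behind the same loss curve, let alone the same record. In the Gaussian model, the five other diagnostics lower the sample threshold by at most a constant factor.

Proper lists that are not separated remain undecided, as do deep networks. The GD step bound depends on $\theta$ and $\mathcal K$. The proof uses analytic continuation, and it gives neither an efficient reconstruction algorithm nor a quantitative tolerance to noise.

## A GENERIC INPUTS AND INDEPENDENT EXPONENTS

**Lemma A.1.** *Fix $y$. For almost all inputs and every $\sigma$ with $|\sigma|\ge D$, the matrix $C_\sigma$ has simple positive eigenvalues, and the following hold.*

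- **(G1)** *Each $\mathbf 1\cdot X_\sigma e_k$ is nonzero. If $y$ is nonconstant on $\sigma$, then $X_\sigma^\top y$ and $X_\sigma^\top\mathbf 1$ are linearly independent.*
- **(G2)** *If $\sigma'\ne\sigma$ and $|\sigma'|\ge D$, then $C_\sigma$ and $C_{\sigma'}$ share no eigenvalue.*
- **(G3)** *If $\emptyset\ne\tau\subsetneq\sigma$, then $|C_\tau e_1|<\lambda_1$, and the numbers $(x_i\cdot C_\tau e_1)^2$, $i\notin\sigma$, have distinct subset sums.*
- **(G4)** *The $\lambda_k$ are linearly independent over $\mathbb Q$. If $|\sigma|>D$, every rational relation*

$$\sum_kq_k\lambda_k+\sum_{\emptyset\ne\tau\subsetneq\sigma}q_\tau|C_\tau e_1|=0 \tag{7}$$

*has $q_\tau=0$ whenever $|\tau|\ge2$.*

*Proof.* Put $M=|\sigma|$. Let $\Omega$ be the set of configurations $(x_i)_{i\in\sigma}$ for which $C_\sigma$ has simple positive eigenvalues. On full-rank configurations, the map to $C_\sigma$ is a submersion onto the positive definite matrices, restricted to $C_{DD}=M$ in the affine model. Matrices with a repeated eigenvalue form a cone of codimension two.

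Hence $\Omega$ has full measure and is connected for $M>D$. For $M=D$ it has two components, exchanged by negating the first input coordinate. This reflection does not affect the conditions tested below. The functions $\lambda_k$ and $e_ke_k^\top$ are analytic on $\Omega$, so one witness proves each nonvanishing condition almost everywhere. Affine witnesses serve for both models.

*(G1).* In an affine configuration, $\mathbf 1\cdot X_\sigma e_k=\lambda_k(e_k)_D$, which is nonzero for suitable $C_\sigma$. One minor of the pair of vectors is

$$\sum_{i\in\sigma}\Big(My_i-\sum_{i'\in\sigma}y_{i'}\Big)x_{i1}.$$

This polynomial is nonzero when $y$ is nonconstant on $\sigma$.

*(G2).* Each $\lambda_k$ is nonconstant and symmetric in the samples. Its gradient in each $x_i$, $i\in\sigma$, is therefore nonzero almost everywhere. Exchanging the sets if needed, take $i\in\sigma\setminus\sigma'$. Then $\lambda_k(C_\sigma)-\lambda_l(C_{\sigma'})$ has nonzero gradient almost everywhere, so its zero set is null.

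*(G3).* The gradient of $\lambda_1$ in $x_i$ has the factor $t_i=x_i\cdot e_1$. Thus $t_i\ne0$ almost everywhere for $i\in\sigma$. Since $0\preceq C_\tau\preceq\lambda_1I$,

$$|C_\tau e_1|^2\le\lambda_1\sum_{i\in\tau}t_i^2<\lambda_1^2 .$$

When all input coordinates are positive, $C_\tau e_1$ has nonzero first coordinate by the Perron–Frobenius theorem. This therefore holds almost everywhere. Each $(x_i\cdot C_\tau e_1)^2$ with $i\notin\sigma$ is then a nonconstant polynomial in its own variable $x_i$. The subset sums are distinct almost everywhere.

*(G4).* A nontrivial relation among the $\lambda_k$ defines a null cone of matrices. Suppose a fixed relation (7) holds on a set of positive measure and involves a set of size at least two. Let $\tau$ be minimal among the involved sets of size at least two.

Multiply the left side of (7) over all choices of signs for the norms. The product is a polynomial in the $\lambda_k$ and the squared norms. It is analytic, so it vanishes throughout $\Omega$.

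Consider the configuration

$$x_i=(-1/M,\,r_i,\,1)\quad(i\in\tau),\qquad x_i=(M,\,r_i,\,1)\quad(i\in\sigma\setminus\tau).$$

Choose the $D-2$ middle columns to be orthogonal, with small distinct positive norms, and with zero sum on both $\tau$ and $\sigma\setminus\tau$. The other two eigenvalues are $(M-|\tau|)(M^2+1)>|\tau|(1+M^{-2})$. This configuration lies in $\Omega$, its $e_1$ is parallel to $(M,0,1)$, and $t_i=0$ exactly for $i\in\tau$.

Note that $C_{\tau'}e_1=0$ exactly when $t_i=0$ on $\tau'$. By minimality, every other involved norm with $|\tau'|\ge2$ is nonzero here, hence analytic nearby. For a singleton, the two signed norms are the analytic functions $\pm|x_i|t_i$. The product thus splits locally into factors $A^2-q_\tau^2|C_\tau e_1|^2$ with $A$ analytic. One factor vanishes identically, so

$$|A|=|q_\tau|\,\Big|\sum_{i\in\tau}t_ix_i\Big|. \tag{8}$$

Move each $x_i$, $i\in\tau$, by $\epsilon_iw$, where $w$ lies on the first coordinate axis and $w\cdot e_1=1$. The first variation of $e_1$ is $(\lambda_1I-C_\sigma)^\dagger\sum_i\epsilon_ix_i$, where $\dagger$ denotes the pseudoinverse. The Jacobian of $(t_i)_{i\in\tau}$ is therefore

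$$I+\big(x_i^\top(\lambda_1I-C_\sigma)^\dagger x_{i'}\big)_{i,i'\in\tau}\succ0 .$$

So the $t_i$ are local coordinates on this family. By (8), $|A|$ grows linearly along a coordinate axis, so $A$ has nonzero gradient at the origin. Also by (8), the origin is an isolated zero of $A$. In $|\tau|\ge2$ variables this contradicts the implicit function theorem. There are countably many relations, which finishes the proof. □

## B FINITE-TIME BLOW-UP AND ITS DIRECTION

We use three classical results.

- **(T1)** Near a compact subset of a level set $\{E=E_*\}$ of an analytic function, $|E-E_*|^{2\vartheta}\le C|\nabla E|^2$ for some $\vartheta\in[\frac12,1)$ (Łojasiewicz, 1965).
- **(T2)** An equilibrium of a smooth field has a neighborhood with the following property. Forward orbits that stay in it lie on a $C^1$ manifold whose dimension is the number of eigenvalues with nonpositive real part. Exponentially convergent orbits eventually lie on the strong stable manifold, whose dimension is the number with negative real part. That manifold is analytic at a hyperbolic equilibrium of an analytic field (Shub, 1987, Chapter 5; Coddington and Levinson, 1955, Chapter 13).
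- **(T3)** If the linear part of an analytic field at an equilibrium has only positive eigenvalues, the field is locally analytically conjugate to a polynomial field whose nonlinear monomials are resonant (Poincaré–Dulac; Arnold, 1988, Chapter 5).

We now prove Lemma 3.3. Positive constants $\kappa,C$ may depend on the trajectory. In volume arguments we split the initial points into countably many bounded sets on which all constants and starting times are uniform.

### B.1 Growth of the backward flow

In this subsection $t$ is backward time, so $\theta'=\nabla L$. Write $r=F+c\mathbf 1-y$. Each $a_j^2-|v_j|^2$ is conserved. Each residual is affine in every single coordinate, and every $C_{\sigma_j}$ is positive definite. Hence

$$\Delta L=\sum_i|\nabla r_i|^2\ge n+\kappa|z|^2. \tag{9}$$

By Liouville's formula, the flow expands volume by the factor $\exp\int_0^t\Delta L$.

If $L$ stays bounded, then $L'=|\theta'|^2$ gives $|\theta(t)|\le C(1+\sqrt t)$. The available volume grows polynomially, so these initial points form a null set.

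Assume now that $L\to\infty$. Put $N=|z|^2+2c^2$. Then $N\to\infty$ and

$$N'=2z\cdot z'+4cc'=4r\cdot(r+y)=8L+O(\sqrt L).$$

Two applications of the Cauchy–Schwarz inequality give

$$(N')^2\le8N\big(L'-\tfrac12|z'|^2\big),\qquad (N')^2\le4(N+2c^2)L'. \tag{10}$$

For large $L$, the first inequality yields

$$(\log L)'\ge(1-CL^{-1/2})(\log N)'+\frac{|z'|^2}{2L}.$$

In particular $L\ge\kappa N^{1/2}$, so $L^{-1/2}$ is integrable against $d\log N$. There are therefore two cases: either $L\asymp N$ and $\int|z'|^2/L\,dt<\infty$, or $L/N\to\infty$.

*The first case is null.* Here $N'\asymp N$, so the solution is global and $\log N\asymp t$. Put $q=|z|^2/\sqrt L$ and fix a small $\epsilon>0$. When $q\le\epsilon$ and $L$ is large, $r/|r|$ is close to $\pm\mathbf 1/\sqrt n$. By (G1),

$$|z'|^2\ge\sum_ja_j^2|X_{\sigma_j}^\top r|^2\ge\kappa|a|^2L. \tag{11}$$

If also $q\ge\epsilon/2$, conservation gives $|a|^2\ge|z|^2/3$. Then

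$$q'\le2|z||z'|/\sqrt L\le C|z'|^2/L .$$

So $q$ crosses $[\epsilon/2,\epsilon]$ upward only finitely often. Eventually, either $q\ge\epsilon/2$ always or $q\le\epsilon$ always.

If $q\ge\epsilon/2$, then $|z|^2$ grows exponentially. By (9), volume expands faster than any exponential, while $N\le Ce^{Ct}$. These points form a null set.

If $q\le\epsilon$, then (11) gives $\int|a|^2dt<\infty$. Conservation gives $|v_j|\le|a_j|+C$ and $c'=nc+O(1+|a|^2)$, so $|c|\le Ce^{nt}$. Suppose a set $U$ of such points has positive volume. By Fubini's theorem, $\int_U|a(t)|^2\to0$ along a sequence $t\to\infty$. At those times at least half of $U$ is mapped into a set

$$\{|a|=o(1),\ |v_j|\le C,\ |c|\le Ce^{nt}\}$$

of volume $o(e^{nt})$. This contradicts (9).

*The second case blows up.* We have $|dc/dN|\le CL^{-1/2}$, so $c^2=o(N)$. The second inequality in (10) gives

$$\frac{d\log L}{d\log N}\ge2-C\big(L^{-1/2}+c^2/N\big).$$

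Hence $L\ge\kappa N^{3/2}$, and so $c=O(N^{1/4})$. The error term is now integrable against $d\log N$. Since always $L\le C(1+N^2)$, we obtain $L\asymp N^2$ and $c=O(\log N)$.

Thus $N'\asymp N^2$, and the solution blows up in finite time. If $s$ is the time remaining, then $N\asymp1/s$. It follows that $|\phi|\asymp1$ and $g=O(s|\log s|)$.

### B.2 Convergence after rescaling

Put $\delta=s\,d/ds$, $\chi=sc$, $R=F(\phi)+g$ and $E=P-\frac14|\phi|^2$. With $g=\chi\mathbf 1-sy$, the flow becomes an autonomous polynomial system in $p+1$ variables:

$$\delta\phi=-\nabla E(\phi)-DF(\phi)^\top g,\qquad \delta\chi=\chi-s\,\mathbf 1\cdot R,\qquad \delta s=s. \tag{12}$$

Let a prime now denote differentiation in $-\log s$. For small $s$ we have $|DF^\top g|^2\le s$. Thus $H=E(\phi)-s$ satisfies

$$H'\ge\tfrac12(|\nabla E|^2+s)\ge\tfrac14|\phi'|^2 .$$

So $H$ increases to a finite limit $E_*$. By (T1), $(E_*-H)^{2\vartheta}\le CH'$, and therefore

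$$|\phi'|\le CH'(E_*-H)^{-\vartheta}. \tag{13}$$

The right side is integrable. Hence $\phi$ converges to a nonzero critical point $\phi_*$ of $E$.

### B.3 Classification of the limit

Put $\Gamma=-\nabla^2E(\phi_*)$. The linear part of (12) at $(\phi_*,0,0)$ has the eigenvalues of $\Gamma$ together with $1,1$.

A $C^1$ manifold of dimension at most $p-1$ has null image under $(\phi,\chi,s)\mapsto(\phi/\sqrt s,\chi/s)$. Trajectories that eventually lie on it meet this image at a rational training time, so their initial points form a null set. By (T2) and a countable cover of the equilibria, we may assume that $\Gamma$ has at most one negative eigenvalue.

At $\phi_*$, put $F_j=a_jX_{\sigma_j}v_j$. The critical point equations are

$$a_jX_{\sigma_j}^\top F=v_j/2,\qquad v_j\cdot X_{\sigma_j}^\top F=a_j/2 .$$

They give $F\cdot F_j=a_j^2/2=|v_j|^2/2$. Consequently the quadratic form of $\Gamma$ at the vector $(b_j(a_j,v_j))_j$ equals $-4|\sum_jb_jF_j|^2$. All $F_j$ must therefore be parallel, so $F_j=a_j^2F/(2|F|^2)$.

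For every nonzero neuron, the first equation now gives $C_{\sigma_j}v_j=v_j/(4|F|^2)$. By (G2), exactly one neuron is nonzero. Call its pattern $\sigma$. It equals $(2\lambda_k)^{-1/2}(\pm1,\pm e_k)$ for some $k$. If $k>1$, the vector $(0,e_1)$ gives a second negative eigenvalue, $(1-\lambda_1/\lambda_k)/2$. Hence $k=1$. After (S1) and (S2), the table in Section 3.1 applies.

It remains to prove the rate and the maximality of $\sigma$. By (G3), $\mu_j=1$ exactly when $\sigma_j\supseteq\sigma$, and otherwise $\mu_j<1$. The nonpositive eigenspace $V$ of $\Gamma$ thus consists of the vectors $(b_j(1,e_1))_j$ supported on neurons with $\sigma_j\supseteq\sigma$. Keeping only the samples in $\sigma$ shows that, on $V$,

$$E\ge\tfrac12\lambda_1|b|^4-\tfrac12|b|^2\ge-\frac1{8\lambda_1}=E_* .$$

Near $\phi_*\in V$, the function $E$ is strongly concave along $V^\perp$. If $\bar\phi$ is the projection of $\phi$ onto $V$, then

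$$E_*-E(\phi)\le E(\bar\phi)-E(\phi)\le C|\nabla E(\phi)|^2 .$$

Thus $E_*-H\le CH'$. So $E_*-H$ decays as a power of $s$, and (13) holds with $\vartheta=\frac12$. This gives $\phi-\phi_*=O(s^\epsilon)$.

By (T2), the solution eventually lies on a manifold of dimension $p-\dim\ker\Gamma$. There are only finitely many such limit points. If $\sigma$ is not maximal, then $\ker\Gamma\ne0$, and the initial points form a null set. This proves Lemma 3.3. □

## C THE LOSS EXPANSION AND ITS COEFFICIENTS

We prove Lemma 3.4.

### C.1 Existence and free constants

By (T2), the solution of (12) lies on an analytic manifold tangent to the positive generalized eigenspaces. Apply (T3) there. In normal coordinates, the nonlinear terms in an equation with eigenvalue $\gamma$ are products of coordinates whose eigenvalues sum to $\gamma$. Solving in increasing order shows that each coordinate is $s^\gamma$ times a polynomial in $\ell$. Substitution in the analytic coordinate map gives the expansions. They converge for small $s$ and may be differentiated termwise.

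The constant belonging to the variable $s$ is fixed. The other integration constants are related to the amplitudes and $c_0=\chi_1(0)$ by an invertible triangular polynomial map. These $p-1$ numbers determine the solution, and $\theta$ is an analytic function of them and $s$. Setting one amplitude to zero therefore gives a null set of parameters.

Finally, $R_0=F(\phi_*)=\rho^2X_\sigma e_1$ and $\mathcal L=\frac12|R|^2$. This gives $\mathcal L_0$. The equation $\delta g=g-s(\mathbf 1\cdot R)\mathbf 1$ gives $g_1$.

### C.2 An exact identity

Put $\mathcal E=\mathcal L-\frac14|\phi|^2$. From (12) and $DF(\phi)\phi=2F(\phi)$,

$$\delta\mathcal E=-|\delta\phi|^2+R\cdot\delta g,\qquad (\delta-1)|\phi|^2=-8\mathcal L+4R\cdot g .$$

The second equation says that $(\delta-1)\mathcal E=(\delta+1)\mathcal L-R\cdot g$. Eliminating $\mathcal E$ gives

$$\delta(\delta+1)\mathcal L=(1-\delta)\big(|\delta\phi|^2+s(\mathbf 1\cdot R)^2\big)+(2\delta-1)(R\cdot g). \tag{14}$$

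Write $\psi=\phi-\phi_*$ and $T=D^3P(\phi_*)$. On the coefficient of $s^\nu$, the operator $\delta$ acts as $\nu+\partial_\ell$. Since $P$ is a quartic form,

$$(\nu+\partial_\ell-\Gamma)\psi_\nu=-\big[\tfrac12T(\psi,\psi,\cdot)+\nabla P(\psi)+DF(\phi)^\top g\big]_\nu. \tag{15}$$

Assume now that the traces form a proper list. By (G4), the numbers $1$, $\lambda_k/\lambda_1$ and $\mu_j$, for $j,k\ge2$, are rationally independent. Each exponent thus has a well-defined rational part. This part equals $\frac12$ for every positive eigenvalue other than $1$. At those eigenvalues, the right side of (15) vanishes and $\psi_\nu$ is just the amplitude term.

Any term involving $g$, $\beta$ or the explicit factor $s$ in (14) has exponent in $1+\mathcal S$. A term involving two such factors has exponent in $2+\mathcal S$.

The exponents in (2)–(4) lie outside $1+\mathcal S$, and each is a sum of positive eigenvalues in exactly one way. The exponent $1+2\alpha_2$ lies outside $2+\mathcal S$, and its only monomial containing $\beta$ is $\beta\xi_2^2$. For all these monomials, no sum of two or more of the constituent eigenvalues is an eigenvalue. No logarithms arise in them, and (14) reduces to

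$$\mathcal L_\nu=\frac{1-\nu}{\nu(1+\nu)}\big[|\delta\psi|^2\big]_\nu. \tag{16}$$

The factor is nonzero, since each such $\nu$ is irrational.

### C.3 The five coefficient formulas

*Quadratic terms.* For $\gamma=\gamma_j^+$, we have $[|\delta\psi|^2]_{2\gamma}=2\gamma^2(\zeta_j^+)^2$. This proves (2).

*Cubic terms.* Take eigenvectors $u_a,u_b,u_c$ with eigenvalues $\gamma_a,\gamma_b,\gamma_c$ and sum $\nu$. Put $q_a=\gamma_b+\gamma_c-\gamma_a$, and define $q_b,q_c$ cyclically. By (15), the product of the last two amplitudes appears in $\psi$ with coefficient $-(\gamma_b+\gamma_c-\Gamma)^{-1}T(u_b,u_c,\cdot)$. The product of all three appears in $|\delta\psi|^2$ with coefficient

$$-2T(u_a,u_b,u_c)\sum_{\rm cyc}\frac{\gamma_a(\gamma_b+\gamma_c)}{q_a}=-\frac{4\nu\gamma_a\gamma_b\gamma_c}{q_aq_bq_c}\,T(u_a,u_b,u_c). \tag{17}$$

The coefficient is halved if two of the eigenvectors coincide. The equality in (17) follows from

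$$4\gamma_a(\gamma_b+\gamma_c)=\nu^2-q_a^2,\qquad \sum_{\rm cyc} q_a=\nu,\qquad \nu\sum_{\rm cyc} q_aq_b-q_aq_bq_c=8\gamma_a\gamma_b\gamma_c .$$

We have $T(u_a,u_b,u_c)=\sum_{\rm cyc}DF(\phi_*)u_a\cdot D^2F(u_b,u_c)$. Moreover $DF(\phi_*)u_k=\rho X_\sigma e_k$, while $DF(\phi_*)$ annihilates $u_\beta$ and all directions in neurons $j\ge2$. For $(0,w)$ in neuron $j$, it follows that

$$T(u_k,u_j^\pm,(0,w))=\rho\,e_k\cdot C_{\tau_j}w,\qquad T(u_2,u_2,u_\beta)=2\rho\lambda_2 .$$

The first expression is replaced by zero if $(0,w)$ belongs to a different nondominant neuron. Equations (16) and (17) prove (3) and (6).

*Quartic terms.* Split $P=P_{\rm in}+P_{\rm out}$ according to whether a sample lies in $\sigma$. The form $P_{\rm in}$ depends on the list only through the traces. The form $P_{\rm out}$ involves only neurons $j\ge2$, so it affects neither $\Gamma$ nor $T$.

Let $u=u_j^+$, $\gamma=\gamma_j^+$ and $\zeta=\zeta_j^+$. By (15), $P_{\rm out}$ leaves $\psi_\gamma$ and $\psi_{2\gamma}$ unchanged. It adds $-\zeta^3(3\gamma-\Gamma)^{-1}\nabla P_{\rm out}(u)$ to $\psi_{3\gamma}$. Its contribution to $[|\delta\psi|^2]_{4\gamma}$ is therefore

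$$-12\gamma\zeta^4P_{\rm out}(u)=-6\gamma\zeta^4\sum_{i\in\sigma_j\setminus\sigma}(x_i\cdot h_j)^2 .$$

This proves (4).

*Terms linear in $g_1$.* Write $\equiv$ for equality up to terms independent of $\ell,c_0,y$ and $\beta$. In particular $\partial_\ell g_1\equiv0$. At exponent $1$, identity (14) gives $2\mathcal L_1\equiv\rho^2X_\sigma e_1\cdot g_1$.

Put $\alpha=\alpha_k$ and $W=\rho X_\sigma e_k\cdot g_1$. By (15), $u_k\cdot\psi_1\equiv-W/(1-\alpha)$. The equation for $g$ gives $g_{1+\alpha}\equiv0$. Hence

$$\big[|\delta\psi|^2\big]_{1+\alpha}\equiv-\frac{2\alpha\,\xi_kW}{1-\alpha},\qquad [R\cdot g]_{1+\alpha}\equiv\xi_kW,\qquad \big[s(\mathbf 1\cdot R)^2\big]_{1+\alpha}\equiv0 .$$

Substitution in (14) gives

$$\mathcal L_{1+\alpha}\equiv\frac{\xi_kW}{(1-\alpha)(2+\alpha)} .$$

This proves (5) and completes the proof of Lemma 3.4. □
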